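# The Sampling Cost of Continuous Projectors in Projected Gradient Descent for Sparse Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Jin, Nguyen, McCann, and Unser reconstruct images by projected gradient descent (PGD), using a neural network trained to act as a projector. A network is continuous, whereas the nearest-point projection onto sparse vectors is not. We determine how many measurements this difference costs for $k$-sparse vectors in $\mathbb R^N$, where nearest-point PGD needs only $O(k\log(N/k))$.

For every continuous projector onto these vectors that is chosen independently of a Gaussian sensing matrix, halving the worst-case error in one iteration requires order $k^2\log(N/k)$ measurements, whatever the step size and relaxation. This order is attained. A second quadratic bound concerns mere convergence, for all signals and initializations, with constant parameters. It holds for every normalized matrix with bounded sparse singular values and sufficient undersampling. The projector may then depend on the matrix, provided that it never maps an input with a dominant entry to zero. Finally, we construct an exact projector onto a larger set, with an absolute Lipschitz constant, for which $O(k\log(N/k))$ Gaussian measurements make PGD a contraction.

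## I. Introduction

Reducing the dose or the duration of a scan means recovering an image $x^*\in\mathbb R^N$ from measurements $y=Hx^*+n\in\mathbb R^M$ with $M\ll N$. Prior knowledge is supplied as a set $\mathcal S$ of plausible images. PGD alternates a gradient step, which promotes consistency with $y$, and a map onto $\mathcal S$. For the set $\Sigma_k$ of vectors with at most $k$ nonzero entries, there are three kinds of candidates for this map.

*1) Nearest-Point Projectors:* Hard thresholding keeps the $k$ largest entries. It yields linear convergence for all $k$-sparse signals from $O(k\log(N/k))$ Gaussian measurements [2], [3]. It is discontinuous.

*2) Shrinkage Projectors:* Soft thresholding at the $(k+1)$th largest magnitude is a continuous projector onto $\Sigma_k$. Its coherence-based guarantee [4] requires a number of measurements that is quadratic in $k$.

*3) Learned Projectors:* Gupta *et al.* [1] train a convolutional network to act as a projector, and they name unions of subspaces among the sets of interest. Their Theorem 1 rests on making PGD a contraction by means of a Lipschitz projector. As they note, its hypothesis cannot hold when $H$ has a null space.

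Networks can approximate arbitrary continuous maps. One may therefore hope that some continuous projector onto $\Sigma_k$ extends the contraction argument of [1] to the sampling rate of hard thresholding. We examine how far such an extension can go.

### A. Contribution

- We show that the best continuous projector onto $\Sigma_k$, fixed before a Gaussian matrix is drawn, needs $\Theta(k^2\log(N/k))$ measurements to halve the worst-case error in one iteration.
- We prove actual failure of recovery below a quadratic number of measurements, for normalized and sufficiently undersampled matrices with bounded sparse singular values. Here the projector may be trained with the matrix, but must satisfy a condition on its zeros.
- We restore the rate $O(k\log(N/k))$ with an exact Lipschitz projector, independent of the matrix, whose range is a manifold that contains $\Sigma_k$.

### B. Roadmap for the Paper

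Section II defines the iteration and gives a benchmark. Sections III and IV contain the lower bounds, and Section V the construction. All proofs are in the Appendix.

### C. Related and Prior Work

Sufficient conditions for linear convergence are known for nearest-point projectors onto unions of subspaces [5], for projectors with a restricted Lipschitz property [6], and for Lipschitz plug-and-play priors [7].

The closest negative result is that of Liu and Barber [8, Lemma 2 and Theorem 2]. They show that no continuous map into $\Sigma_k$ guarantees their notion of restricted optimality. Their objective is chosen after the map, and their result gives no bound on the number of measurements for noiseless recovery. Topological obstructions to continuous near-best approximation are studied in [9]. The main difficulty in Theorem 1 is that a topological obstruction produces a single bad input, which a random matrix need never generate. We overcome it by coupling many matrices that generate exactly the same inputs. We also align the signs of a signal with one column, a familiar device against greedy methods [10].

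Cohen *et al.* [11] build Lipschitz encoder–decoder pairs from Kirszbraun's theorem, but the composition need not be idempotent. To obtain idempotence, we adapt the outer bi-Lipschitz extension of Mahabadi *et al.* [12], who also credit Alestalo and Väisälä. Our version stays inside $\mathbb R^N$ and is Lipschitz in the weaker norm that PGD requires.

## II. Theoretical Framework

### A. Notation

Throughout, $k\ge2$ and $N\ge8k$. The letters $c$ and $C$ denote positive absolute constants whose values may change. The Euclidean and spectral norms are written $\|\cdot\|$.

For $z\in\mathbb R^N$, we let $z_i^\downarrow$ be its $i$th largest magnitude and $\|z\|_{[s]}$ the Euclidean norm of its $s$ largest entries. The vector $z_F$ is obtained by zeroing the entries outside $F$, and $H_F$ is the submatrix with columns in $F$. The restricted isometry constant $\delta_s$ is the largest value of $\|H_F^{T}H_F-I\|$ over $|F|\le s$. A *Gaussian matrix* has independent $\mathcal N(0,1/M)$ entries.

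As in [1], a *projector onto* $\mathcal S$ is a map $P:\mathbb R^N\to\mathcal S$ that fixes every point of $\mathcal S$. We do not impose the local angle condition that [1] uses to identify fixed points with local minimizers.

### B. Projected Gradient Descent

Given a step size $\gamma>0$ and a relaxation parameter $\alpha\in(0,1]$, the iteration is $x_{t+1}=G(x_t;y)$, where

$$G(x;y)=(1-\alpha)x+\alpha P\big(x+\gamma H^{T}(y-Hx)\big).\tag{1}$$

This includes the plain and averaged schemes of [1]. We say that (1) *recovers* $\Sigma_k$ if $x_t\to x^*$ for every $x^*\in\Sigma_k$ and every $x_0\in\mathbb R^N$, with $y=Hx^*$. Its *contraction factor* is

$$\rho(P,H,\gamma,\alpha)=\sup_{x,x^*\in\Sigma_k,\ x\ne x^*}\frac{\|G(x;Hx^*)-x^*\|}{\|x-x^*\|}.$$

Any estimate $\|x_t-x^*\|\le C_0q^t\|x_0-x^*\|$ that is uniform over $x_0,x^*\in\Sigma_k$ implies $\rho\le C_0q$.

For $\gamma=\alpha=1$, hard thresholding has $\rho\le2\delta_{3k}$ [3, Ch. 6]. Our continuous benchmark is

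$$P_{\rm soft}(z)_i=\operatorname{sign}(z_i)\big(|z_i|-z^\downarrow_{k+1}\big)_+ .$$

The usual restricted isometry argument gives the following bound.

**Proposition 1.** *The projector $P_{\rm soft}$ is $\sqrt{k+1}$-Lipschitz. If $H$ is Gaussian and $M\ge k\log(N/k)$, then, with probability at least $1-2e^{-k}$,*

$$\rho(P_{\rm soft},H,1,1)\le Ck\sqrt{\log(N/k)/M}.$$

In particular, $Ck^2\log(N/k)$ measurements give $\rho\le1/2$, and hence recovery of $\Sigma_k$.

## III. Projectors Chosen Before the Matrix

No continuous projector improves on Proposition 1 by more than a constant factor.

**Theorem 1.** *Fix a continuous projector $P$ onto $\Sigma_k$, and let $H$ be Gaussian with $M\ge k$. With probability at least $1-2k/N-Ce^{-ck}$, simultaneously for all $\gamma>0$ and $\alpha\in(0,1]$,*

$$\rho(P,H,\gamma,\alpha)\ge\max\left\{c\,\alpha\gamma\,k\sqrt{\frac{\log(N/k)}M},\ \ \frac34-9\alpha\gamma\right\}.\tag{2}$$

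*On this event, $\rho\le1/2$ is possible only if $M\ge ck^2\log(N/k)$.*

For $M<k$, two distinct sparse vectors have the same measurements, so that $\rho\ge1$. The theorem assumes no symmetry or Lipschitz bound on $P$, and the parameters may be tuned after seeing $H$. When $\gamma=\alpha=1$ and $M$ is of order $k\log(N/k)$, a single iteration can multiply the error by $c\sqrt k$.

The proof rests on a deterministic statement.

**Proposition 2.** *Let $P$ be a continuous projector onto $\Sigma_k$. Let $u$ be a unit vector supported on a set $R$ of size $r<k$, and let $T$ be a disjoint set of size $k-r+1$. Suppose that $w\in\mathbb R^N$, $a>0$, and matrices $H_j$ satisfy*

$$H_j^{T}H_ju=w+a_je_j,\qquad a_j\ge a,\qquad j\in T.$$

*Then, for any parameters $(\gamma_j,\alpha_j)_{j\in T}$, there is $j\in T$ such that*

$$\rho(P,H_j,\gamma_j,\alpha_j)\ge\alpha_j\gamma_j\,a\sqrt{k-r}.$$

Each $H_j$ creates a false entry at position $j$, and the projector cannot tell which entry is false. Continuity forces it, on some input, to discard all the candidates together.

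## IV. Projectors Trained with the Matrix

The network of [1] is trained with knowledge of $H$. Moreover, a large contraction factor does not by itself exclude eventual convergence. The results of this section address both points. The first says that recovery forces the projector to have many zeros.

**Proposition 3.** *Let $P:\mathbb R^N\to\Sigma_k$ be continuous, and suppose that (1) recovers $\Sigma_k$. For every set $T$ of size $k+1$ and every $\sigma\in\{\pm1\}^T$, there is $p\ne0$ supported on $T$ such that*

$$\sigma_ip_i\ge0\quad(i\in T),\qquad P(\gamma H^{T}Hp)=0.$$

We say that $P$ is *$K$-nondegenerate*, where $K\ge1$, if

$$P(z)\ne0\quad\text{whenever}\quad z_1^\downarrow>Kz_{k+1}^\downarrow.\tag{3}$$

The projector $P_{\rm soft}$ satisfies (3) with $K=1$. Since $z_{k+1}^\downarrow$ is the $\ell_\infty$ distance from $z$ to $\Sigma_k$, condition (3) holds for every map whose $\ell_\infty$ error is within a factor $K$ of the best. This includes every projector onto $\Sigma_k$ that is $(K-1)$-Lipschitz in $\ell_\infty$.

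**Theorem 2.** *Let $H$ be any $M\times N$ matrix, and put $\beta=\max_{|F|=k+1}\|H_F\|^2$. Suppose that (1) recovers $\Sigma_k$ for some $\gamma$, $\alpha$, and continuous $K$-nondegenerate $P:\mathbb R^N\to\Sigma_k$, all of which may depend on $H$. Then:*

*(i) every row of $H^{T}H$ has at most $k$ entries of magnitude greater than $K^2\beta/(k+1)$;*

*(ii) if $H$ is normalized so that $\operatorname{tr}(H^{T}H)=N$, then*

$$M\ge\frac12\min\left\{\frac N\beta,\ \frac{(k+1)^2}{K^4\beta^2}\right\}.$$

*Moreover, if $H$ is Gaussian and $k\log(N/k)\le M\le cK^{-4}k^2\log(N/k)$, then, with probability at least $1-Ce^{-ck}$, no such $P$, $\gamma$, and $\alpha$ exist.*

For fixed $K$, the Gaussian bound matches Proposition 1, including the logarithm. Statement (ii) shows that no design of a restricted isometry matrix removes the quadratic dependence, short of taking a constant fraction of $N$ measurements.

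One cannot drop both the independence in Theorem 1 and condition (3). Suppose that $\delta_{2k}\le1/2$. Kirszbraun's theorem extends Lipschitz maps between Euclidean spaces with the same constant, so there is a $\sqrt2$-Lipschitz map $\psi$ with $\psi(Hx)=x$ on $\Sigma_k$. The projector $P(z)=P_{\rm soft}(\psi(Hz))$ then satisfies

$$\rho(P,H,\gamma,1)\le\sqrt{3(k+1)}\,\|I-\gamma HH^{T}\|.$$

For Gaussian $H$, with $M\ge Ck\log(N/k)$, $N\ge CkM$, and $\gamma=M/N$, this is at most $1/2$ with high probability. Such a projector already contains a complete solver for the inverse problem.

## V. An Exact Projector with Guaranteed Convergence

The obstruction disappears if the range is allowed to be larger than $\Sigma_k$.

**Theorem 3.** *There is a $C$-Lipschitz projector $P$, depending only on $k$ and $N$, onto a set $\mathcal S\supset\Sigma_k$ with the following properties.*

*(i) The set $\mathcal S$ is bi-Lipschitz equivalent, with absolute constants, to a Euclidean space of dimension at most $Ck\log(N/k)$.*

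*(ii) Let $H$ be Gaussian with $M\ge Ck\log(N/k)$, and let $\gamma=\alpha=1$. With probability at least $1-2e^{-cM}$, the map $G(\cdot\,;y)$ is $\frac12$-Lipschitz on $\mathcal S$ for every $y$. On the same event, for all $x_0,x^*\in\mathcal S$ and $y=Hx^*+n$,*

$$\|x_t-x^*\|\le2^{-t}\|x_0-x^*\|+C\|n\|.$$

Since $\mathcal S$ is closed and contains $x_1$, the iteration converges to a unique fixed point from every initialization. The contraction argument of [1] therefore extends to underdetermined problems at the sampling rate of hard thresholding.

## VI. Conclusion

Under the hypotheses of Theorems 1 and 2, a continuous projector with exactly $k$-sparse outputs costs a factor of order $k$ in the number of Gaussian measurements. Enlarging its range removes this cost while preserving idempotence and Lipschitz continuity.

The lower bounds are worst-case over signals and initializations, and they do not cover approximately sparse outputs. For the adaptive relaxation of [1], they constrain only the first step. We leave open whether a projector that is independent of $H$ and violates (3) can recover $\Sigma_k$, without contracting, from subquadratically many Gaussian measurements.

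## Appendix

We use two standard Gaussian estimates.

**(G1)** For a fixed $d$-dimensional subspace, with probability at least $1-2e^{-t^2/2}$, all its unit vectors satisfy $|\|Hu\|-1|\le(\sqrt d+t)/\sqrt M$ [3, Thm. 9.26]. If $M\ge k\log(N/k)$, a union bound over supports gives, with probability at least $1-2e^{-k}$,

$$\delta_{4k}\le C\sqrt{k\log(N/k)/M}.\tag{4}$$

**(G2)** Among $\nu\ge4s$ independent standard normal variables, the $s$th largest magnitude is at least $c\sqrt{\log(\nu/s)}$ with probability at least $1-e^{-s/4}$. Indeed, the level that a magnitude exceeds with probability $2s/\nu$ has this order, and Chernoff's inequality applies to the number of exceedances.

### A. Proof of Proposition 1

The map $P_{\rm soft}$ is continuous and piecewise linear. On a region where the signs and the order of the magnitudes are fixed, the nonzero part of its matrix is $[I_k\ \ \sigma]$ for a sign vector $\sigma$. This matrix has norm $\sqrt{k+1}$.

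Let $z=x+H^{T}H(x^*-x)$. Let $F$ be the union of the support of $x^*$ and the positions of $k+1$ largest entries of $z$. Then $P_{\rm soft}(z)=P_{\rm soft}(z_F)$, so that

$$\|P_{\rm soft}(z)-x^*\|\le\sqrt{k+1}\,\big\|\big((I-H^{T}H)(x-x^*)\big)_F\big\|\le\sqrt{k+1}\,\delta_{3k+1}\|x-x^*\|.$$

The claim follows from (4). ∎

### B. Proof of Proposition 2

Write $\rho_j=\rho(P,H_j,\gamma_j,\alpha_j)$. We may assume that all $\rho_j$ are finite. Choose $\lambda>\max_j(1+\rho_j)/(\alpha_j\gamma_j)$.

Let $\Delta$ be the probability simplex in $\mathbb R^T$. Its boundary $\partial\Delta$ consists of the points with a zero coordinate. For $v\in\Delta$, put $\tau=\min_iv_i$ and

$$z(v)=\lambda\mathbf 1_R+\tau w+\sum_{i\in T}a_iv_ie_i .$$

This vector depends continuously on $v$. If $v\in\partial\Delta$, then $z(v)\in\Sigma_k$ and $P(z(v))=z(v)$.

Given $v$, choose $j\in T$ with $v_j=\tau$, and set

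$$x=\lambda\mathbf 1_R+\sum_{i\in T\setminus\{j\}}a_iv_ie_i,\qquad x^*=x+\frac{\tau}{\gamma_j}u .$$

Both vectors lie in $\Sigma_k$, and $x+\gamma_jH_j^{T}H_j(x^*-x)=z(v)$. By the definition of $\rho_j$,

$$\big\|\alpha_j\gamma_j\big(P(z(v))-x\big)-\tau u\big\|\le\rho_j\tau.\tag{5}$$

This also holds when $\tau=0$. It implies that $\|P(z(v))-x\|<\lambda$, so all $r$ entries of $P(z(v))$ on $R$ are nonzero. Since $P(z(v))$ is $k$-sparse, it vanishes somewhere on $T$.

Define $f(v)_i=|P(z(v))_i|/a_i$ for $i\in T$. The map $f$ is continuous, is the identity on $\partial\Delta$, and always has a zero coordinate. If $f$ never vanished, then $f/\|f\|_1$ would retract $\Delta$ onto $\partial\Delta$, which Brouwer's theorem forbids. Hence $f(v)=0$ for some $v$, and this $v$ has $\tau>0$.

At this point, we restrict (5) to the coordinates in $T$ and obtain

$$\rho_j\tau\ge\alpha_j\gamma_j\|x_T\|\ge\alpha_j\gamma_j\,a\tau\sqrt{k-r}.\qquad∎$$

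### C. Proof of Theorem 1

*First bound.* Let $h_1,\dots,h_N$ be the columns of $H$, and let $h$ be an independent copy of a column. Put $r=\lceil k/2\rceil$, $\nu=\lfloor N/2\rfloor$, and $J=\{\nu+1,\dots,N\}$. Let $R$ consist of the $r$ indices $i\le\nu$ with the largest $|\langle h_i,h\rangle|$. Define

$$u=\frac1{\sqrt r}\sum_{i\in R}\operatorname{sign}\langle h_i,h\rangle\,e_i,\qquad b=Hu,\qquad a=\langle h,b\rangle,\qquad w=H^{T}b.$$

We have $\|h\|\ge1/2$ except with probability $Ce^{-cM}$. Conditionally on $h$, the variables $\langle h_i,h\rangle$ are independent $\mathcal N(0,\|h\|^2/M)$. Since $a=r^{-1/2}\sum_{i\in R}|\langle h_i,h\rangle|$, estimate (G2) shows that the event

$$\mathcal E=\{a\ge a_0\},\qquad a_0=c\sqrt{k\log(N/k)/M},$$

has probability at least $1-Ce^{-ck}$.

For $j\in J$, let $H_j$ be $H$ with its $j$th column replaced by $h$. Each $H_j$ is a Gaussian matrix. As $u_j=0$, we have $H_ju=b$ and

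$$H_j^{T}H_ju=w+(a-w_j)e_j.\tag{6}$$

Call a matrix *good* if $\rho\le\frac12\alpha\gamma a_0\sqrt{k-r}$ for some $\gamma$ and $\alpha$. The good matrices form a countable union of closed sets, because $\rho$ is lower semicontinuous in $(H,\gamma,\alpha)$ and the parameter range is a countable union of compact sets. Let $q$ be their Gaussian probability.

By (6) and Proposition 2, on $\mathcal E$ there are at most $k-r$ indices $j\in J$ for which $H_j$ is good and $w_j\le0$. On the other hand, $h_j$ is independent of $(H_j,b,a)$. Conditionally on these, $w_j=\langle h_j,b\rangle$ is nonpositive with probability at least $1/2$. Taking the expectation of the count gives

$$k-r\ge\frac{|J|}2\big(q-\Pr(\mathcal E^c)\big).$$

Therefore $q\le2k/N+Ce^{-ck}$. A matrix that is not good satisfies the first bound in (2), since $k-r\ge k/3$.

*Second bound.* Now let $R=\{1,\dots,k\}$. Let $u$ be supported on $R$, with independent uniform entries $\pm k^{-1/2}$ that are independent of $H$. Put

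$$b=Hu,\qquad z=(H^{T}b)_{R^c},\qquad x=-(H^{T}b)_R.$$

The conditional law of $(b,H_{R^c})$ given $u$ does not depend on $u$. Hence $g=P(z)_R$ is independent of $u$. Hoeffding's inequality gives $|\langle g,u\rangle|\le\|g\|/2$ except with probability $2e^{-k/8}$. In that case, $u$ is at distance at least $\sqrt3/2$ from every multiple of $g$. By (G1), $\|x\|\le\|H_R\|^2\le9$ except with probability $2e^{-M/2}$.

For any $\gamma$ and $\alpha$, take $x^*=x+u/\gamma\in\Sigma_k$. The input to $P$ in (1) is then $z$, and

$$\rho\ge\|\alpha\gamma(P(z)-x)-u\|\ge\|\alpha\gamma g-u\|-\alpha\gamma\|x\|\ge\frac{\sqrt3}2-9\alpha\gamma.$$

This proves (2). If $\rho\le1/2$, the second bound gives $\alpha\gamma\ge1/36$, and the first then gives $M\ge ck^2\log(N/k)$. ∎

### D. Proof of Proposition 3

We use the fixed-point theorem of Horn [13].

> Let $S_0\subset S_1\subset S_2$ be nonempty convex subsets of a Banach space $X$, with $S_0,S_2$ compact and $S_1$ relatively open in $S_2$. Let $\Phi:S_2\to X$ be continuous. Suppose that, for some $m\ge1$, $\Phi^t(S_1)\subset S_2$ for $1\le t<m$ and $\Phi^t(S_1)\subset S_0$ for $m\le t<2m$. Then $\Phi$ has a fixed point in $S_0$.

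*Step 1: An absorbing ball.* Let $\mathcal B_r$ be the closed ball of radius $r$ about the origin. By hypothesis, every orbit of the continuous map $f=G(\cdot\,;0)$ tends to zero. By compactness, for each $r$ there is $m(r)$ such that every orbit starting in $\mathcal B_r$ visits the interior of $\mathcal B_1$ at some time in $\{1,\dots,m(r)\}$.

An orbit starting in $\mathcal B_1$ thus returns to it at intervals of at most $m(1)$. It stays in the compact set $\bigcup_{t=0}^{m(1)}f^t(\mathcal B_1)$, which lies in some $\mathcal B_{r_0}$. With $m=m(r_0+2)$, it follows that $f^t(\mathcal B_{r_0+2})\subset\mathcal B_{r_0}$ for all $t\ge m$. Choose $r_1\ge r_0+2$ such that $f^t(\mathcal B_{r_0+2})\subset\mathcal B_{r_1}$ for $t<m$.

Consider sequences $x_{t+1}=G(x_t;Hp_t)$ with $x_0\in\mathcal B_{r_0+2}$ and $\|p_t\|_1\le\varepsilon$. By uniform continuity on compact sets, there is $\varepsilon>0$ such that all of them satisfy

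$$\|x_t-f^t(x_0)\|\le1\qquad(t<2m).\tag{7}$$

*Step 2: Letting the signal move.* Relabel the coordinates so that $T=\{1,\dots,k+1\}$. For $v$ in the probability simplex $\Delta\subset\mathbb R^{k+1}$, put $p(v)=\varepsilon\sum_i\sigma_iv_ie_i$. For $x\in\mathbb R^N$, define

$$\xi_i(x)=|x_i|\quad(i\le k),\qquad \xi_{k+1}(x)=\sum_{l>k}|x_l|,\qquad g_i(x)=\max_l\xi_l(x)-\xi_i(x).$$

With the normalization familiar from Nash's existence proof for equilibria, we obtain the continuous self-map

$$\Phi(v,x)=\left(\frac{v+g(x)}{1+\|g(x)\|_1},\ G\big(x;Hp(v)\big)\right)$$

of $\Delta\times\mathbb R^N$. By (7), Horn's theorem applies with

$$S_0=\Delta\times\mathcal B_{r_0+1},\qquad S_1=\Delta\times\operatorname{int}\mathcal B_{r_0+2},\qquad S_2=\Delta\times\mathcal B_{r_1+1}.$$

A fixed point $(v,x)$ satisfies

$$g(x)=\|g(x)\|_1\,v,\qquad x=P\big(x+\gamma H^{T}H(p(v)-x)\big)\in\Sigma_k.\tag{8}$$

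*Step 3: The fixed point has $x=0$.* Suppose that $x\ne0$. Then $\xi(x)\ne0$, and $\xi(x)$ has a zero coordinate because $x$ is $k$-sparse. Hence $g(x)\ne0$.

Let $i$ maximize $\xi_i(x)$. Then $g_i(x)=0$, so (8) gives $v_i=0$ and $p(v)\in\Sigma_k$. The constant orbit at $x$ must converge to $p(v)$, which means that $x=p(v)$. But then $\xi(x)=\varepsilon v$ vanishes at its largest coordinate, a contradiction.

Thus $x=0$, and (8) is the assertion with $p=p(v)$. ∎

### E. Proof of Theorem 2

Put $A=H^{T}H$ and $\mu=K^2\beta/(k+1)$.

(i) Suppose that $|A_{ji}|>\mu$ for all $i$ in a set $T$ of size $k+1$. Apply Proposition 3 with $\sigma_i=\operatorname{sign}A_{ji}$, and let $z=Ap$. The signs are aligned, so $z_j>\mu\|p\|_1>0$.

Since $P(\gamma z)=0$, condition (3) gives $\|z\|_\infty\le Kz^\downarrow_{k+1}$. Consequently,

$$(k+1)\|z\|_\infty^2\le K^2\|z\|_{[k+1]}^2\le K^2\beta\|Hp\|^2=K^2\beta\langle p,z\rangle\le K^2\beta\|p\|_1\|z\|_\infty.$$

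This yields $\|z\|_\infty\le\mu\|p\|_1$, a contradiction.

(ii) We argue as in the Welch bound. Row $j$ of $A$ is $H^{T}h_j$, where $h_j$ is the $j$th column of $H$. Its $k$ largest entries have squared norm at most $\beta\|h_j\|^2$, and its other entries have magnitude at most $\mu$. Since $A$ has rank at most $M$,

$$\frac{N^2}M=\frac{(\operatorname{tr}A)^2}M\le\sum_{i,j}A_{ij}^2\le\beta N+\mu^2N^2.$$

Hence $1/M\le2\max\{\beta/N,\mu^2\}$, which is (ii).

Finally, let $H$ be Gaussian with $M\ge k\log(N/k)$. By (4), $\beta\le C$. By (G2), applied conditionally on $h_1$, the first row of $A$ has $k+1$ entries of magnitude at least $c\sqrt{\log(N/k)/M}$. Both statements hold except with probability $Ce^{-ck}$. They contradict (i) when $M\le cK^{-4}k^2\log(N/k)$ with $c$ small enough. ∎

### F. Proof of Theorem 3

Let $m=\lceil C_1k\log(N/k)\rceil$, where $C_1$ is a large absolute constant. If $N\le64m$, take $P=\mathrm{Id}$. The claims then follow from (G1), which gives $\|I-H^{T}H\|\le1/2$.

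Assume that $N>64m$. By the restricted isometry property of random orthogonal projections [14], there is $U\in\mathbb R^{N\times m}$ with orthonormal columns such that $B=\sqrt{N/m}\,U^{T}$ satisfies

$$\tfrac12\|x\|\le\|Bx\|\le2\|x\|\qquad(x\in\Sigma_{8k}).$$

It follows, the second inequality by duality, that

$$\|U^{T}x\|\le\tfrac14\|x\|\quad(x\in\Sigma_{8k}),\qquad\|Uv\|_{[2k]}\le\tfrac14\|v\|\quad(v\in\mathbb R^m).\tag{9}$$

Define the norm $\|w\|_*=\|w\|_{[2k]}+\|U^{T}w\|$, which is at most $2\|w\|$.

*Step 1: Thresholding with slack.* For $s\in\{k,2k\}$, let $Q_s$ be soft thresholding at the level

$$\tau(z)=\frac1s\sum_{i=s+1}^{2s}z_i^\downarrow.$$

It fixes $\Sigma_s$, and it takes values in $\Sigma_{2s}$ because $\tau(z)\ge z^\downarrow_{2s}$. The sum of the $l$ largest magnitudes is a norm, and $s\tau$ is the difference of these norms for $l=2s$ and $l=s$. Hence

$$|\tau(z)-\tau(z')|\le3\|z-z'\|_{[s]}/\sqrt s.$$

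The vector $Q_s(z)-Q_s(z')$ has at most $4s$ nonzero entries, each bounded by $|z_i-z_i'|+|\tau(z)-\tau(z')|$. Therefore,

$$\|Q_s(z)-Q_s(z')\|\le8\|z-z'\|_{[s]}.\tag{10}$$

*Step 2: The encoder.* For fixed $z$, consider the self-map

$$x\mapsto Q_{2k}\big(z-UU^{T}(z-x)\big)$$

of the closed set $\Sigma_{4k}$. By (9) and (10), it is $\frac12$-Lipschitz in $x$, and it is $8$-Lipschitz in $z$ for the norm $\|\cdot\|_*$. Its unique fixed point $\varphi(z)$ thus satisfies $\|\varphi(z)-\varphi(z')\|\le16\|z-z'\|_*$. Substitution shows that

$$\varphi(x+Uv)=x\qquad(x\in\Sigma_{2k},\ v\in\mathbb R^m).\tag{11}$$

Set $E(z)=B\varphi(z)+U^{T}(z-\varphi(z))$. Then $\|E(z)-E(z')\|\le37\|z-z'\|_*$.

*Step 3: The decoder.* By Kirszbraun's theorem, there is a $2$-Lipschitz map $\psi:\mathbb R^m\to\mathbb R^N$ with $\psi(Bx)=x$ on $\Sigma_k$. The map $d=Q_k\circ\psi$ is $16$-Lipschitz and takes values in $\Sigma_{2k}$. Set

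$$D(v)=d(v)+U\big(v-Bd(v)\big).$$

This map is $49$-Lipschitz, and $D(Bx)=x$ on $\Sigma_k$. By (11), $E(D(v))=v$ for every $v$.

It follows that $P=D\circ E$ is a projector onto $\mathcal S=D(\mathbb R^m)$, that (i) holds, and that

$$\Sigma_k\subset\mathcal S\subset\Sigma_{2k}+\operatorname{range}U,\qquad\|P(z)-P(z')\|\le L\|z-z'\|_*,\tag{12}$$

where $L=49\cdot37$.

*Step 4: Contraction.* Let $\delta=1/(4L)$. Apply (G1) to the $\binom N{6k}$ subspaces $\mathbb R^F+\operatorname{range}U$ with $|F|=6k$. If $M\ge Ck\log(N/k)$, then, with probability at least $1-2e^{-cM}$,

$$|\langle v,(I-H^{T}H)u\rangle|\le\delta\|u\|\|v\|$$

whenever $u$ and $v$ belong to one of these subspaces.

For $x,x'\in\mathcal S$, the difference $u=x-x'$ lies in $\Sigma_{4k}+\operatorname{range}U$. Testing against unit vectors in $\Sigma_{2k}$ and in $\operatorname{range}U$ gives

$$\|(I-H^{T}H)u\|_*\le2\delta\|u\|,\qquad\|H^{T}n\|_*\le3\|n\|.$$

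By (12), $G(\cdot\,;y)$ is $\frac12$-Lipschitz on $\mathcal S$, and $\|G(x^*;Hx^*+n)-x^*\|\le3L\|n\|$. Summing the geometric series proves (ii). ∎
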